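# One Potential Suffices: A Short Convergence Proof for ClipVR-MGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

ClipVR-MGDA is a variance-reduced algorithm for nonconvex multi-objective optimization (MOO). Zhuo, Yang and Zhou (2026) showed that, under mean-square generalized smoothness, it finds an $\epsilon$-Pareto stationary point with probability at least $1-\theta$ from $\mathcal O(\epsilon^{-3})$ stochastic gradients. Their proof first localizes the trajectory and then establishes stationarity, using two stopping rules and five bad events. We give a self-contained proof in which losing localization and missing stationarity both force one scalar potential above one level. Two short lemmas and one application of Markov's inequality bound the probability of that event. The algorithm, the assumptions and the conclusion are unchanged, and the original parameter values are covered.

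## 1 Introduction

Multi-objective optimization models learning problems in which several losses share one parameter vector:
$$\min_{x\in\mathcal X}F(x):=\big(f^1(x),\dots,f^K(x)\big),\qquad f^k(x)=\mathbb E_\xi[f^k(x;\xi)].$$
The multiple-gradient descent algorithm (MGDA) of Désidéri (2012) moves along a convex combination of the $K$ gradients. Zhuo et al. (2026) combined this principle with a SPIDER estimator and two clipped step sizes. Their method, *ClipVR-MGDA*, has sample complexity $\mathcal O(\epsilon^{-3})$ without a bounded-gradient assumption.

The difficulty in the analysis is a circular dependence. The estimator is accurate while the gradients are bounded. The gradients are bounded while the objective values are, and the objective values stay bounded while the estimator is accurate. The existing proof monitors the objective values and the estimator separately, and proves stationarity in a further stage. This raises the following question:

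> *Can a single estimate give both localization and stationarity?*

### 1.1 Our Contributions

**One potential and one bad event.** We combine the objective gaps, the preference vector and the accumulated stationarity measure into one scalar process. The theorem follows once this process stays below a fixed level. We need no threshold on the estimator error, no separate treatment of the exit step, and no union bound.

**The full guarantee.** We prove convergence under an explicit condition on the parameters (Theorem 1). The values of Zhuo et al. (2026) satisfy it. So does a closed-form choice that is available for every constant preference step size (Corollary 1).

**Two by-products.** The argument improves the dependence on $K$ and $\theta$, and the growth restriction on the smoothness function can be dropped (Appendix D).

## 2 Related Works

**Multi-objective optimization.** The closest work is Zhuo et al. (2026), which contains the only earlier proof of the theorem that we know. We keep its observation that a constant ratio between the two clipped step sizes makes the preference terms telescope. Comparing the preference vector with a fixed point of the simplex is the online gradient argument of Zinkevich (2003). It was used for MGDA by Chen et al. (2023) and, under generalized smoothness, by Zhang et al. (2024). Double clipping is due to Yang et al. (2026).

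**Variance reduction.** The recursive estimator comes from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Our Lemma 2 is the SPIDER variance recursion with an indicator inserted. The arXiv version of Zhuo et al. (2026) states a similar localized bound for its own stopping time.

**Generalized smoothness and stopping times.** Li et al. (2023) bound gradients through function gaps. They also use the two stopping rules that Zhuo et al. (2026) adopt. Stopping a Lyapunov function at a level is classical (Kushner, 1967), as is adding the accumulated descent to it (Robbins and Siegmund, 1971). Recent single-objective analyses use a predictable level-set stopping time (Mazumder et al., 2026) or a stopped augmented energy (Jin et al., 2026). Our contribution is a potential for ClipVR-MGDA with which these tools give the whole theorem at once.

## 3 Preliminaries on Generalized-Smooth Functions

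Vector norms are Euclidean and matrix norms are Frobenius. Let $g:[0,\infty)\to(0,\infty)$ be non-decreasing.

**Definition 1.** *A differentiable $f:\mathbb R^m\to\mathbb R$ is globally $g$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le g(\|\nabla f(x)\|)\|x-y\|$ for all $x,y$.*

**Proposition 1.** *If $f$ is globally $g$-smooth and bounded below, then for all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\,g(\|\nabla f(x)\|)\,\|y-x\|^2,\tag{1}$$
$$\|\nabla f(x)\|^2\le 2\,g(\|\nabla f(x)\|)\,\big(f(x)-\inf f\big).\tag{2}$$

These are the textbook inequalities for smooth functions, and the usual proofs apply (Appendix C). Inequality (2) is the counterpart of Lemma 3.5 in Li et al. (2023).

## 4 Multi-Objective Optimization and the Existing Analysis

### 4.1 Problem Formulation

Let $\mathcal X\subseteq\mathbb R^m$, and let $\nabla F(x)$ be the $m\times K$ matrix with columns $\nabla f^k(x)$. Write $\Delta_K$ for the probability simplex, $e_1,\dots,e_K$ for its vertices, and $\Pi$ for the Euclidean projection onto it.

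**Definition 2.** *A point $x$ is $\epsilon$-Pareto stationary if $\|\nabla F(x)w\|\le\epsilon$ for some $w\in\Delta_K$.*

### 4.2 Existing Analysis of ClipVR-MGDA

Zhuo et al. (2026) stop the algorithm when the next objective gap or the current estimator error becomes large. They then treat five events: a large estimator error, a large jump at the exit step, a large gap before that step, a large average estimated direction, and a large average error. Table 1 compares the two proofs. Throughout, the constants and proof details we quote from their appendices follow the conference manuscript.

Table 1: Structure of the two convergence proofs.

| | Zhuo et al. (2026) | This paper |
|---|---|---|
| Stopping rules | 2 | 1 |
| Bad events | 5 | 1 |
| Uses of Markov's inequality | 4 | 1 |
| Union bounds over objectives or iterations | Yes | No |
| Separate analysis of the exit step | Yes | No |
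| Imported local-smoothness lemmas | Yes | No |

## 5 A One-Potential Analysis of ClipVR-MGDA

### 5.1 Algorithm Design

The parameters are reals $\eta,\delta,\beta>0$ and $\rho\ge0$, and positive integers $T,q,S_1,S_2$. Our $\eta$ is the $\eta_1$ of Zhuo et al. (2026). Each iteration draws a fresh batch of i.i.d. samples, which the objectives may share. We write $\nabla F_S$ for the average stochastic gradient matrix over the current batch of size $S$.

**Algorithm 1** ClipVR-MGDA (Zhuo et al., 2026)

Start from $x_0\in\mathcal X$ and $w_0\in\Delta_K$. For $t=0,\dots,T-1$:

1. If $q$ divides $t$, set $V_t=\nabla F_{S_1}(x_t)$. Otherwise set $V_t=V_{t-1}+\nabla F_{S_2}(x_t)-\nabla F_{S_2}(x_{t-1})$.
2. Set $\gamma_t=\min\{\eta/\|V_tw_t\|,\,1/2\}$, with $\eta/0=\infty$, and $u_t=\gamma_tV_tw_t$.
3. Set $x_{t+1}=x_t-\delta u_t$ and $w_{t+1}=\Pi\big(w_t-\beta(V_t^\top u_t+\rho w_t)\big)$.

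The model step size is thus $\alpha_t=\delta\gamma_t$. In this notation both updates are driven by the same vector $u_t$, and $\|u_t\|\le\eta$.

### 5.2 Technical Assumptions

We use the assumptions of Zhuo et al. (2026). Each is imposed for all $k\in[K]$ and $x,y\in\mathcal X$.

**Assumption 1.** *The function $f^k$ is twice differentiable, its infimum $f^{k,*}$ is finite, and $f^k(x_0)-f^{k,*}\le F_{init}$.*

**Assumption 2.** *The stochastic gradient $\nabla f^k(x;\xi)$ has mean $\nabla f^k(x)$, and $\mathbb E_\xi\|\nabla f^k(x;\xi)-\nabla f^k(x)\|^2\le\sigma^2$.*

Since $\sigma$ is only an upper bound, we take $\sigma>0$.

**Assumption 3** (Mean-square generalized smoothness)**.** *For a positive non-decreasing function $g$,*
$$\mathbb E_\xi\|\nabla f^k(x;\xi)-\nabla f^k(y;\xi)\|^2\le g(\|\nabla f^k(x)\|)^2\|x-y\|^2.$$
*For some $a>0$, the function $\ell(s):=g(s+a)$ is continuous, and $\mathcal X$ contains the ball of radius $a/\ell(\|\nabla f^k(x)\|)$ about $x$. The function $\varphi(s):=s^2/(2\ell(2s))$ is non-decreasing and unbounded.*

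**Proposition 2.** *Under Assumptions 1–3, $\mathcal X=\mathbb R^m$ and every $f^k$ is globally $g$-smooth. For each $H>0$, the number $M:=\sup\{s\ge0:\varphi(s)\le H\}$ is finite, and*
$$f^k(x)-f^{k,*}\le H\quad\Longrightarrow\quad\|\nabla f^k(x)\|\le M.\tag{3}$$

The proof is in Appendix C.

### 5.3 Convergence Analysis

Fix $H>0$ and $n_0\ge1$, and take $M$ from Proposition 2. We consider parameters with
$$\delta=\frac1{n_0\ell(M+1)},\qquad 0\le\rho\le\eta^2,\qquad S_1\ge\frac{2\sigma^2}{\eta^2},\qquad S_2\ge\frac{2q}{n_0^2}.\tag{4}$$
Put $D:=F_{init}/\delta+1/\beta$, and let $C$ be any number with $C\ge4\sqrt K+3\beta K(M^2+\eta^2)$.

**Theorem 1.** *Let Assumptions 1–3 and (4) hold, and let $\theta,\epsilon\in(0,1)$. Suppose that*
$$\Lambda:=D+\frac{CT\eta^2}{\theta}\ \le\ \min\Big\{\frac H\delta,\ \epsilon\eta T\Big\}.\tag{5}$$
*Then, with probability at least $1-\theta$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_t)w_t\|\le\epsilon.\tag{6}$$

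**Corollary 1** (Theorem 1 of Zhuo et al., 2026)**.** *Let Assumptions 1–3 hold and let $\theta,\epsilon\in(0,1)$. Take $\delta$ and $\rho$ as in (4), and*
$$q=\lceil\sigma n_0/\eta\rceil,\qquad S_1=\lceil2\sigma^2/\eta^2\rceil,\qquad S_2=\lceil2q/n_0^2\rceil.$$
*Choose the other parameters in either of two ways.*

*(a) Use the values prescribed by Zhuo et al. (2026), recalled in Appendix B.2.*

*(b) Take any constants $n_0\ge1$ and $\beta>0$, and set*
$$H=2F_{init}+\frac{2/\beta+1}{n_0\,g(0)},\quad C=4\sqrt K+3\beta K(M^2+1),\quad\eta=\frac{\theta\epsilon}{2C},\quad T=\Big\lceil\frac{2D}{\epsilon\eta}\Big\rceil.$$

*Then (6) holds with probability at least $1-\theta$. For fixed $\theta$ and problem data, $n_0,\delta,\beta=\Theta(1)$, $\eta=\Theta(\epsilon)$, $\rho=\mathcal O(\epsilon^2)$, $S_1=\mathcal O(\epsilon^{-2})$ and $S_2,q=\mathcal O(\epsilon^{-1})$. The algorithm evaluates $\mathcal O(\epsilon^{-3})$ stochastic gradients.*

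The proofs are in Appendices A and B. They rest on the potential
$$Z_t:=\max_{k\in[K]}\Phi_t^k+\eta\sum_{s=0}^{t-1}\|\nabla F(x_s)w_s\|,\qquad\Phi_t^k:=\frac{f^k(x_t)-f^{k,*}}{\delta}+\frac{\|w_t-e_k\|^2}{2\beta},$$
which has two useful properties.

- **One level gives both conclusions.** All terms are nonnegative. Hence $Z_t\le\Lambda$ bounds all $K$ gaps by $H$, and $Z_T\le\Lambda$ implies (6).
- **Its increments are small on every sample path.** The model update changes $\Phi^k_t$ by about $-\langle\nabla f^k(x_t),u_t\rangle$, and the preference update contributes $+\langle V_te_k,u_t\rangle$. These terms cancel up to the estimator error. The remaining bound does not depend on $k$, so we can maximize over $k$ before taking expectations.

## 6 Conclusion

The guarantee for ClipVR-MGDA follows from a pathwise inequality, the SPIDER variance recursion and one use of Markov's inequality. With the stationarity measure included in the potential, the localization estimate already proves convergence.

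# Appendix

## A Technical Lemmas

Assume the hypotheses of Theorem 1. Write $E_t:=V_t-\nabla F(x_t)$, and define
$$\tau:=\min\big(\{t:Z_t>\Lambda\}\cup\{T\}\big).$$
If $t<\tau$, then $f^k(x_t)-f^{k,*}\le\delta Z_t\le\delta\Lambda\le H$ for every $k$. By (3), and since $g(M)\le\ell(M+1)$,
$$\|\nabla f^k(x_t)\|\le M\quad\text{and}\quad\delta\,g(\|\nabla f^k(x_t)\|)\le\frac1{n_0}\le1\qquad(t<\tau,\ k\in[K]).\tag{7}$$

### A.1 Pathwise Increment of the Potential

**Lemma 1.** *For $t<\tau$ we have $Z_{t+1}\le Z_t+R_t$, where*
$$R_t:=2\eta^2+2\eta\|E_t\|+\tfrac32\beta\eta^2\big(KM^2+\|E_t\|^2+\eta^2\big).$$

*Proof.* Fix $k$. By (1), (7) and $\|u_t\|\le\eta$,
$$\frac{f^k(x_{t+1})-f^k(x_t)}\delta\le-\langle\nabla F(x_t)e_k,u_t\rangle+\frac{\eta^2}2.$$
Let $h_t:=V_t^\top u_t+\rho w_t$. Since $\Pi$ is nonexpansive and fixes $e_k$, we have $\|w_{t+1}-e_k\|\le\|w_t-e_k-\beta h_t\|$. Squaring and using $\langle w_t,e_k-w_t\rangle\le1$ gives
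$$\frac{\|w_{t+1}-e_k\|^2-\|w_t-e_k\|^2}{2\beta}\le\langle V_te_k,u_t\rangle-\langle V_tw_t,u_t\rangle+\rho+\frac\beta2\|h_t\|^2.$$
Add the two inequalities, and use $\langle E_te_k,u_t\rangle\le\eta\|E_t\|$ and $\rho\le\eta^2$:
$$\Phi^k_{t+1}-\Phi^k_t\le\eta\|E_t\|-\langle V_tw_t,u_t\rangle+\frac{3\eta^2}2+\frac\beta2\|h_t\|^2.\tag{8}$$
Put $s:=\|V_tw_t\|$. Since $(s-\eta)^2\ge0$ and $\|w_t\|\le1$,
$$\langle V_tw_t,u_t\rangle=\min\Big\{\eta s,\frac{s^2}2\Big\}\ge\eta s-\frac{\eta^2}2\ge\eta\|\nabla F(x_t)w_t\|-\eta\|E_t\|-\frac{\eta^2}2.$$
By (7), $\|h_t\|\le\eta(\sqrt KM+\|E_t\|+\eta)$, so $\|h_t\|^2\le3\eta^2(KM^2+\|E_t\|^2+\eta^2)$. Substituting both bounds into (8) yields
$$\Phi^k_{t+1}+\eta\|\nabla F(x_t)w_t\|\le\Phi^k_t+R_t.$$
Take the maximum over $k$. □

### A.2 Estimator Error Before the Stopping Time

**Lemma 2.** *For $0\le t<T$, we have $\mu_t:=\mathbb E\big[\mathbf 1_{\{t<\tau\}}\|E_t\|^2\big]\le K\eta^2$.*

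*Proof.* Let $\mathcal F_t$ be generated by the batches of iterations $0,\dots,t-1$. These batches determine $(x_s,w_s)$ for all $s\le t$. Hence $\{t<\tau\}=\{Z_0,\dots,Z_t\le\Lambda\}$ belongs to $\mathcal F_t$.

If $q$ divides $t$, Assumption 2 gives $\mu_t\le K\sigma^2/S_1\le K\eta^2/2$.

Otherwise, condition on $\mathcal F_t$, which fixes $E_{t-1}$. Column $k$ of $E_t-E_{t-1}$ is then the average of $S_2$ independent centered copies of $\nabla f^k(x_t;\xi)-\nabla f^k(x_{t-1};\xi)$. On $\{t<\tau\}$, each copy has variance at most $\eta^2/n_0^2$, by Assumption 3, (7) and $\|x_t-x_{t-1}\|\le\delta\eta$. On this event, therefore,
$$\mathbb E\big[\|E_t\|^2\mid\mathcal F_t\big]\le\|E_{t-1}\|^2+\frac{K\eta^2}{n_0^2S_2}\le\|E_{t-1}\|^2+\frac{K\eta^2}{2q}.$$
Since $\mathbf 1_{\{t<\tau\}}\le\mathbf 1_{\{t-1<\tau\}}$, we obtain $\mu_t\le\mu_{t-1}+K\eta^2/(2q)$. Fewer than $q$ such steps follow each refresh, which proves the claim. □

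## B Proof of the Convergence Guarantee

### B.1 Proof of Theorem 1

Let $R:=\sum_{t=0}^{T-1}\mathbf 1_{\{t<\tau\}}R_t\ge0$. Since $\|w_0-e_k\|^2\le2$, we have $Z_0\le D$. Lemma 1 then gives
$$Z_\tau\le D+R.$$
By Lemma 2 and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\{t<\tau\}}\|E_t\|]\le\sqrt K\eta$. Hence
$$\mathbb E R\le T\eta^2\Big(2+2\sqrt K+\tfrac32\beta\big(KM^2+(K+1)\eta^2\big)\Big)\le CT\eta^2.$$
By Markov's inequality, $R\le CT\eta^2/\theta$ with probability at least $1-\theta$. On that event $Z_\tau\le\Lambda$, so $\tau=T$ by the definition of $\tau$. Consequently,
$$\eta\sum_{t=0}^{T-1}\|\nabla F(x_t)w_t\|\le Z_T\le\Lambda\le\epsilon\eta T.\qquad\square$$

### B.2 Parameters and Sample Complexity: Proof of Corollary 1

Condition (4) holds by construction, so we check (5).

*Choice (a).* Appendices B and C of Zhuo et al. (2026) write $F$ for our $H$. They use the same $M$ and $\delta$ and, up to rounding, the same $q,S_1,S_2$. For a constant $J_1\ge31$, they set
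$$\eta=\frac{\theta\epsilon}{4(J_1+\sqrt K)},\quad\beta=\frac1{K(M^2+\eta^2)},\quad\rho=\min\Big\{\frac\eta{\sqrt\beta},\eta^2\Big\},\quad T=\Big\lfloor\frac{4D}{\eta^2}\Big\rfloor+1.$$
They require the constant $H$ to satisfy $\tilde B_3\le\theta H/(8K)$, where $\tilde B_3$ is a sum of nonnegative terms that include $F_{init}$, $\delta/\beta$ and $3\delta T\eta^2$. Take $C=4\sqrt K+3\le7K$. Then
$$\Lambda\le\frac{8K}\theta\big(D+3T\eta^2\big)\le\frac H\delta,\qquad\Lambda\le\Big(\frac14+C\Big)\frac{T\eta^2}\theta\le\epsilon\eta T.$$

*Choice (b).* Here $\eta\le1$, so $C$ is admissible. We have $2D\le\epsilon\eta T\le2D+1$ and $\delta\le1/(n_0g(0))$. Thus
$$\Lambda=D+\frac{\epsilon\eta T}2\le\epsilon\eta T\le2D+1=\frac{2F_{init}+\delta(2/\beta+1)}\delta\le\frac H\delta.$$

*Complexity.* In both cases $\eta=\Theta(\epsilon)$, $q=\Theta(\epsilon^{-1})$, $S_2=\mathcal O(\epsilon^{-1})$ and $T,S_1=\mathcal O(\epsilon^{-2})$. The number of samples is at most $\lceil T/q\rceil S_1+TS_2=\mathcal O(\epsilon^{-3})$. Each sample is evaluated at no more than two points per objective. □

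## C Auxiliary Results

### C.1 Proof of Proposition 1

Apply Definition 1 inside the integral
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle=\int_0^1\langle\nabla f(x+s(y-x))-\nabla f(x),\,y-x\rangle\,ds$$
to obtain (1). For (2), put $y=x-\nabla f(x)/g(\|\nabla f(x)\|)$ in (1) and use $f(y)\ge\inf f$. □

### C.2 Proof of Proposition 2

By Jensen's inequality, Assumptions 2 and 3 give the inequality of Definition 1 for all $x,y\in\mathcal X$. Taking $x=x_0$ shows that $\nabla f^k$ is bounded on bounded subsets of $\mathcal X$.

The ball condition makes $\mathcal X$ open. If $y_n\in\mathcal X$ and $y_n\to y$, the balls about the $y_n$ have radii bounded away from zero, so one of them contains $y$. Thus $\mathcal X$ is also closed, and being nonempty it equals $\mathbb R^m$.

The number $M$ is finite because $\varphi(s)\to\infty$. Since $g(s)\le\ell(2s)$, inequality (2) gives $\varphi(\|\nabla f^k(x)\|)\le f^k(x)-f^{k,*}$, and (3) follows. □

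## D Frequently Asked Questions

The proofs above do not depend on this section.

**Q1. How does the complexity depend on $K$ and $\theta$?** Use choice (b) with $n_0=K$ and $\beta=1/K$. Then $H\le2F_{init}+3/g(0)$, so $M$ is bounded independently of $K$, $\theta$ and $\epsilon$. Hence $C=\mathcal O(\sqrt K)$, $D=\mathcal O(K)$ and $T=\mathcal O(K^{3/2}\theta^{-1}\epsilon^{-2})$. With shared batches, the number of samples is at most
$$S_1+4T\Big(\frac\sigma{n_0\eta}+1\Big)=\mathcal O\big(K\theta^{-2}\epsilon^{-3}+K^{3/2}\theta^{-1}\epsilon^{-2}\big).$$
The corresponding bound of Zhuo et al. (2026) is $\mathcal O(K^{5/2}\theta^{-3}\epsilon^{-3})$, with their $M$ treated as a constant.

**Q2. Is the growth condition on $\varphi$ needed?** No. It is used only to find an $M$ satisfying (3), and $M=1+g(1)H$ always works. To see this we use the penalization argument of Ekeland (1974). Given $x$, let $y$ minimize the continuous coercive function $f^k(\cdot)+\|\cdot-x\|$. Minimality gives $\|y-x\|\le f^k(x)-f^{k,*}$. It also gives $f^k(z)\ge f^k(y)-\|z-y\|$ for all $z$, so $\|\nabla f^k(y)\|\le1$. Definition 1 with base point $y$ now yields
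$$\|\nabla f^k(x)\|\le1+g(1)\big(f^k(x)-f^{k,*}\big).$$
This argument relies on Assumption 3 holding for all pairs of points.

**Q3. The original statement has $\beta=\mathcal O(\epsilon^{-2})$. Is anything lost by taking $\beta=\Theta(1)$?** No. The value prescribed in the original proof is also $\Theta(1)$, and the conclusion can fail when $\beta=\Theta(\epsilon^{-2})$. Take exact gradients of $f^1(x)=(x+1)^2/2$ and $f^2(x)=(x-1)^2/2$, with $x_0=0$ and $w_0=e_1$. If $\eta\le1/2$ and $\beta\eta\ge1$, direct substitution shows that $(x_t,w_t)$ alternates between $(0,e_1)$ and $(-\delta\eta,e_2)$. Then $\|\nabla F(x_t)w_t\|\ge1$ for every $t$.
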